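# Exact Convergence Rates for Ranking Individuals by Group Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the speed of the algorithm of Huang, Lin and Weng for estimating abilities from group comparisons. Their main theorem gives convergence for each regularization parameter $\mu>0$, without a rate. We show that every data set has a rational exponent $\theta\in[0,1]$, found by linear programming, such that $O(\mu^{-\theta}\log(1+\mu^\theta/\epsilon))$ sweeps reduce the optimality gap to $\epsilon$. The bound is global and uniform in $\mu$ and $\epsilon$. For small $\mu$, a matching lower bound holds on every data set with $\theta>0$. Every rational number in $[0,1]$ occurs as an exponent. We then give a variant with closed-form updates that needs $O(\log(1/\epsilon))$ sweeps, however small $\mu$ is. Neither result requires identifiability or the existence of an unregularized estimate.

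**Keywords:** ranking, group comparison, Bradley-Terry model, iterative scaling, convergence rate

## 1. Introduction

We study how long it takes to compute individual abilities from games between teams. Suppose $k$ individuals take part in $m\ge1$ comparison settings. In setting $i$, disjoint nonempty teams $I_i^+$ and $I_i^-$ record $n_i^+\ge0$ and $n_i^-\ge0$ wins, with $n_i\equiv n_i^++n_i^->0$. For abilities $\mathbf v\in R^k$, put

$$T_i^\pm\equiv\sum_{s\in I_i^\pm}v_s,\qquad p_i^\pm\equiv\frac{e^{T_i^\pm}}{e^{T_i^+}+e^{T_i^-}}.$$

Huang et al. (2008) estimate the abilities by minimizing

$$l(\mathbf v)\equiv-\sum_{i=1}^m\left(n_i^+\log p_i^++n_i^-\log p_i^-\right)+\mu\sum_{s=1}^k(e^{v_s}+e^{-v_s}).\tag{1}$$

Their method repeats the update

$$v_s\leftarrow v_s+\log\frac{B_s+\sqrt{B_s^2+4\mu A_se^{-v_s}}}{2A_s},\tag{2}$$

where $B_s$ is the total number of wins of individual $s$ and

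$$A_s\equiv\mu e^{v_s}+\sum_{i:s\in I_i^+}n_ip_i^++\sum_{i:s\in I_i^-}n_ip_i^-.$$

Their Theorem 3 states that cyclic use of (2) converges to the unique minimizer $\mathbf v^*$. The parameter $\mu$ is meant to be small, and their experiments show running times that grow as it decreases.

Earlier work gives part of an explanation. Linear convergence is known for coordinate descent (Luo and Tseng, 1992) and for iterative scaling with a quadratic penalty (Huang et al., 2010). Since (1) is $2\mu$-strongly convex, analyses such as that of Beck and Tetruashvili (2013) lead to bounds of order $\mu^{-1}\log(1/\epsilon)$ on fixed data. For paired comparisons, Vojnovic et al. (2023) bound the rate of the classical minorization-maximization algorithm. They show that a weak Gamma prior can make it arbitrarily slow, and they accelerate it by rescaling. Han et al. (2026) derive local convergence factors of Zermelo-type iterations on strongly connected paired data.

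Other work treats problems whose infimum is not attained. Bounds of order $1/\epsilon$ with data-dependent constants are known for boosting (Telgarsky, 2012; Mukherjee et al., 2013) and for Sinkhorn's algorithm (Wang, 2026). A recent preprint (arXiv:2612.50700) gives transition laws for the Tyler and Sinkhorn iterations near critical instances. To our knowledge, no earlier result identifies the joint dependence of (2) on $\mu$ and $\epsilon$ for a given data set, even with paired comparisons.

Our main result, in Section 2, does so. Each data set has an exponent $\theta$ for which

$$\mu^{-\theta}\log\left(1+\frac{\mu^\theta}{\epsilon}\right)\tag{3}$$

sweeps suffice, up to a constant factor. If $\theta>0$ and $\mu$ is small, this many are also necessary from the worst starting point. The strong convexity bound is therefore too large by a power of $1/\mu$ whenever $\theta<1$. Section 3 removes $\mu$ from the rate by changing the update directions. Section 4 evaluates $\theta$ for common designs and studies the effect of team size. Section 5 concludes, and the appendices contain the proofs.

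## 2. Convergence Rate of Iterative Scaling

We allow any order within a sweep, so the original cyclic method is included.

**Algorithm 1**

1. Choose $\mathbf v^0$.
2. For $t=0,1,\ldots$, apply (2) once to each individual, in any order and always using the latest values. Call the result $\mathbf v^{t+1}$.

Throughout, $0<\mu\le1$ and $E(\mathbf v)\equiv l(\mathbf v)-l(\mathbf v^*)$.

### 2.1 The Exponent of a Data Set

Let $G$ be the $m\times k$ matrix with $(G\mathbf v)_i=T_i^+-T_i^-$. Write

$$l(\mathbf v)=\sum_j f_j(\mathbf a_j^T\mathbf v),\tag{4}$$

with two kinds of terms, which we call rows.

- Each positive count $n_i^\pm$ gives a *game row*. Here $\mathbf a_j^T$ is $\pm$ the $i$th row of $G$, $f_j(y)=n_i^\pm\log(1+e^{-y})$, and we set $o_j=0$.
- Each individual gives two *penalty rows*. Here $\mathbf a_j=\pm\mathbf e_s$, $f_j(y)=\mu e^{-y}$, and we set $o_j=1$.

Define $h_j(\mathbf x)\equiv o_j+\mathbf a_j^T\mathbf x$. At $\mathbf v=\mathbf x\log(1/\mu)$, a row with $h_j(\mathbf x)\ge0$ contributes about $\mu^{h_j(\mathbf x)}$. This suggests maximizing the smallest $h_j$, then the next smallest, and so on. Start with the affine space $X=R^k$, and repeat the following round until $X$ is a point.

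1. Call $j$ *free* if $h_j$ is not constant on $X$. Compute $\tau=\max_{\mathbf x\in X}\min_{j\text{ free}}h_j(\mathbf x)$.
2. Take a dual solution, that is, a probability vector $\boldsymbol\pi$ on the free rows with $\sum_j\pi_jh_j\equiv\tau$ on $X$.
3. Restrict $X$ by the equations $h_j(\mathbf x)=\tau$ for all $j$ with $\pi_j>0$.

Some pair $1\pm x_s$ is free in each round, so $\tau\le1$ and the dual solution exists. The new space contains all maximizers and has smaller dimension. After at most $k$ rounds we reach a rational point $\mathbf x^*$. This is the usual procedure for the nucleolus of a cooperative game (Schmeidler, 1969; Maschler et al., 1979).

Put $\eta_j\equiv h_j(\mathbf x^*)$, and let $W\equiv\{s:B_s>0\}$ be the set of individuals with a win. The *exponent* of the data is

$$\theta\equiv\min\left\{\tau\ge0:\ \mathbf e_s\in\operatorname{span}\{\mathbf a_j:\eta_j\le\tau\}\text{ for all }s\in W\right\}.\tag{5}$$

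It depends only on which teams have beaten which.

**Theorem 1** *The difference $\mathbf v^*-\mathbf x^*\log(1/\mu)$ is bounded for $0<\mu\le1$. In particular, $\mathbf x^*$ does not depend on the dual solutions chosen. The exponent $\theta$ is the value of the round in which the last of the coordinates $x_s$, $s\in W$, becomes constant. It is a rational number in $[0,1]$.*

Appendix A gives the proof. The first assertion is an analogue of the results of Cominetti and San Martín (1994) on exponential penalty paths. Our contribution is that these linear programs also determine the speed of the algorithm.

### 2.2 Matching Upper and Lower Bounds

Write $\mathbf v_W$ for the restriction of $\mathbf v$ to $W$.

**Theorem 2** *Fix any data set and any $M>0$, and put $\lambda\equiv\mu^\theta$. There are constants $c,C,\mu_0>0$, depending only on the data and $M$, such that Algorithm 1 has the following properties for all update orders.*

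*(a) If $E(\mathbf v^0)\le M$, then for every $t\ge1$,*

$$E(\mathbf v^t)\le\frac{\lambda}{e^{c\lambda t}-1}.\tag{6}$$

*Moreover, $\|\mathbf v_W^t-\mathbf v_W^*\|\le Ce^{-c\lambda t}$ for $t\ge C/\lambda$.*

*(b) Suppose $\theta>0$ and $\mu\le\mu_0$. For every $t\ge1$ there is a start with $E(\mathbf v^0)\le M$ and*

$$E(\mathbf v^t)\ge\frac{\lambda}{e^{C\lambda t}-1}.\tag{7}$$

*There is also a start with $E(\mathbf v^0)\le M$ and $\|\mathbf v_W^t-\mathbf v_W^*\|\ge ce^{-C\lambda t}$ for all $t$.*

Appendices B to D contain the proof. Any fixed start, such as $\mathbf 0$, satisfies $E(\mathbf v^0)\le M$ with $M$ independent of $\mu$. Solving (6) and (7) for $t$ gives the sweep count (3) for $0<\epsilon<M$.

Thus, if $\theta>0$, the worst-case gap behaves like $1/t$ for about $\mu^{-\theta}$ sweeps and decays geometrically afterwards. No choice of orders changes this. If $\theta=0$, convergence is linear uniformly in $\mu$. Abilities outside $W$ are controlled by (6) and the strong convexity inequality $\mu\|\mathbf v-\mathbf v^*\|^2\le E(\mathbf v)$.

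## 3. Updates in an Adapted Basis

The numbers $\eta_j$ also show how to avoid slow convergence. Scan the rows in increasing order of $\eta_j$, and keep each one that is linearly independent of those already kept. This gives a basis $\mathbf b_1,\ldots,\mathbf b_k$. Let $\beta_p$ be the value of $\eta_j$ for the row $\mathbf b_p$, and let $\mathbf z_1,\ldots,\mathbf z_k$ be the dual basis. Each $\mathbf a_j$ is a combination of basis rows with $\beta_p\le\eta_j$, so

$$\mathbf a_j^T\mathbf z_p\ne0\quad\Longrightarrow\quad\eta_j\ge\beta_p.\tag{8}$$

Define the row weights $w_j(\mathbf v)\equiv-f_j'(\mathbf a_j^T\mathbf v)>0$.

**Algorithm 2**

1. Compute $\mathbf d_p\equiv\mathbf z_p/\max_j|\mathbf a_j^T\mathbf z_p|$ for $p=1,\ldots,k$, and choose $\mathbf v^0$.
2. In each sweep, take every $p$ once, in any order, and set

$$\mathbf v\leftarrow\mathbf v+\frac12\log\left(\frac{S^+}{S^-}\right)\mathbf d_p,\qquad S^\pm\equiv\sum_jw_j(\mathbf v)\max(\pm\mathbf a_j^T\mathbf d_p,0).\tag{9}$$

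Both sums are positive because of the penalty rows. The directions do not depend on $\mu$, so they can be reused throughout a search over $\mu$. Once they and the products $\mathbf a_j^T\mathbf d_p$ are stored, a sweep costs $O(k(m+k))$ operations.

**Theorem 3** *For any data set and any $M>0$ there is $c\in(0,1)$ such that Algorithm 2 satisfies*

$$E(\mathbf v^t)\le(1-c)^tE(\mathbf v^0)$$

*for all $0<\mu\le1$, all starts with $E(\mathbf v^0)\le M$, and all orders.*

See Appendix C for the proof. The step (9) is the boosting update of Collins et al. (2002), and the basis follows the idea of maximum-weight-basis preconditioning (Boman et al., 2004). What is new is that one fixed basis gives a global linear rate for all $\mu$ at once. By comparison, the bounds of Cohen et al. (2017) and Marteau-Ferey et al. (2019) for Newton-type methods on related objectives grow with the norm of the solution or with $\log(1/\mu)$. Their dependence on the data, however, is explicit, while ours is not.

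## 4. Properties of the Rates

### 4.1 Values of the Exponent

**Theorem 4**

*(a) Suppose everyone has played and the unregularized likelihood attains its maximum. Then $\theta=0$ if $\operatorname{rank}(G)=k$, and $\theta=1$ otherwise.*

*(b) If opposing teams always have equal sizes, then $\theta>0$.*

*(c) Suppose comparisons are paired and every pair has met. If the directed graph of wins has $d$ strongly connected components, then $\theta=2/(d+1)$.*

*(d) Every rational number in $[0,1]$ is the exponent of some data set. Paired comparisons suffice for all positive values.*

We prove this in Appendix E. By (b), Algorithm 1 slows down polynomially as $\mu\to0$ on all records of two-against-two matches, including the bridge records of Huang et al. (2008). By (c), a round robin on which the unregularized estimate does not exist is asymptotically easier than one on which it does. A completely transitive round robin has time scale $\mu^{-2/(k+1)}$, while a strongly connected one has time scale $\mu^{-1}$.

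The extreme value model of Huang et al. (2008) for scored outcomes is the case $n_i^\pm=1$, with each $T_i^+-T_i^-$ shifted by the observed score difference. Such shifts affect only the constants in our proofs. Theorems 1–3 and 4(a) therefore cover that model too.

### 4.2 Dependence on Team Size

Theorem 2 fixes the data. The following complement has explicit constants and describes the worst case over data sets. Put

$$r\equiv\max_i|I_i^+\cup I_i^-|,\qquad N\equiv\max_s\sum_{i:s\in I_i^+\cup I_i^-}n_i,\qquad\kappa\equiv1+N/\mu.$$

**Theorem 5** *From every start and for all orders, Algorithm 1 satisfies*

$$E(\mathbf v^{t+1})\le\left(1-\frac1{12(r+1)^2\kappa}\right)E(\mathbf v^t).$$

*For each even $r\ge200$ and each $N\ge4\mu$, there are data on which the cyclic order gives*

$$\sup_{\mathbf v^0\ne\mathbf v^*}\frac{E(\mathbf v^t)}{E(\mathbf v^0)}\ge\left(1-\frac{8100}{r^2\kappa}\right)^{2t}\quad\text{for all }t.$$

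The proof, in Appendix F, adapts the quadratic example of Sun and Ye (2021) for the lower bound.

## 5. Conclusions

On each data set, the speed of Algorithm 1 under weak regularization is governed by one rational exponent. The linear programs that give this exponent also give update directions whose rate does not depend on $\mu$. The constants in Theorems 2 and 3 involve polyhedral condition numbers and may be large. Bounding them for common schedules and testing Algorithm 2 numerically are left for future work.

## Appendix A. Proof of Theorem 1

In Appendices A to D, the positive constants $c$ and $C$ depend only on the data and $M$, and may change between occurrences. We write $a\asymp b$ for $cb\le a\le Cb$. Let $\Omega\equiv\{\mathbf v:E(\mathbf v)\le M\}$ and $L\equiv\log(1/\mu)$.

For a game row with count $n$, let $p=1/(1+e^{-y})$. Then $f_j=-n\log p$, $w_j=n(1-p)=npe^{-y}$, and $f_j''=pw_j$. For a penalty row, $f_j=w_j=f_j''$. Hence, everywhere,

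$$0<f_j''\le w_j\le f_j\le C\mu^{o_j}e^{-y}.\tag{10}$$

In particular, changing $y$ by $d$ changes $w_j$ by a factor of at most $e^{|d|}$.

On the convex set $\Omega$ we have $l\le l(\mathbf 0)+M\le C$. There every game row has $p\ge\gamma$, for a constant $\gamma\in(0,1]$. Consequently,

$$f_j''\ge\gamma w_j\quad\text{and}\quad w_j\asymp\mu^{o_j}e^{-\mathbf a_j^T\mathbf v}\qquad\text{on }\Omega.\tag{11}$$

Now consider the rounds of Section 2.1. The first value is nonnegative, as $\mathbf x=\mathbf 0$ shows. The values do not decrease, since a maximizer of one round is feasible in the next.

A row that is free in a round of value $\tau$ has $\eta_j\ge\tau$. Indeed, after the last round in which it is free, $h_j$ is constant on a space containing both $\mathbf x^*$ and a maximizer of that round.

Let $\tau$ be the value of the round that fixes the last coordinate in $W$. All equations imposed by then use rows with $\eta_j\le\tau$, so $\theta\le\tau$. Rows with $\eta_j<\tau$ were constant before this round, while some $x_s$ with $s\in W$ was not. Thus $\theta=\tau$.

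Put $\boldsymbol\xi\equiv\mathbf v^*-L\mathbf x^*$. We show by induction over the rounds that $\operatorname{dist}(\boldsymbol\xi,Y)\le C$, where $Y$ is the linear space parallel to $X$. Initially this is trivial.

Assume it holds before a round of value $\tau$. Subtracting from $\mathbf v^*$ the projection of $\boldsymbol\xi$ onto $Y$ changes only free rows, and gives a point within distance $C$ of $L\mathbf x^*$. By optimality of $\mathbf v^*$ and (10),

$$\sum_{j\text{ free}}f_j(\mathbf a_j^T\mathbf v^*)\le C\sum_{j\text{ free}}\mu^{\eta_j}\le C\mu^\tau.$$

If $\pi_j>0$, then $\eta_j=\tau$, so (10) and (11) give $\mathbf a_j^T\boldsymbol\xi\ge-C$. Since $\sum_j\pi_j\mathbf a_j$ is orthogonal to $Y$, we also have $|\sum_j\pi_j\mathbf a_j^T\boldsymbol\xi|\le C$. Therefore $|\mathbf a_j^T\boldsymbol\xi|\le C$ whenever $\pi_j>0$. These rows cut out the next space $Y$, which completes the induction. At the end $Y=\{\mathbf 0\}$, so $\|\boldsymbol\xi\|\le C$. ∎

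Together with (11), the theorem gives

$$w_j^*\equiv w_j(\mathbf v^*)\asymp\mu^{\eta_j}.\tag{12}$$

## Appendix B. Progress and Error Bounds

We first record some consequences of (10) and (11). Let $w,w'$ be the weights of row $j$ at $y,y'$. Integrating with the weight as the variable and using $f_j''\le w_j$ gives

$$f_j(y)-f_j(y')-f_j'(y')(y-y')\ge w'\log\frac{w'}w-w'+w\ge(\sqrt{w'}-\sqrt w)^2.$$

Summing over rows,

$$\sum_j\left(\sqrt{w_j(\mathbf v)}-\sqrt{w_j(\mathbf v')}\right)^2\le l(\mathbf v)-l(\mathbf v')-\nabla l(\mathbf v')^T(\mathbf v-\mathbf v').\tag{13}$$

In particular, for every $\mathbf v$,

$$\left|\sqrt{w_j(\mathbf v)}-\sqrt{w_j^*}\right|\le\sqrt{E(\mathbf v)}.\tag{14}$$

Let $\mathbf v=\mathbf v^*+\mathbf u\in\Omega$ and $d_j=|\mathbf a_j^T\mathbf u|$. The gap is the sum of the nonnegative first-order Taylor remainders of the rows at $\mathbf v^*$. By (10)–(12),

$$E(\mathbf v)\ge\gamma w_j^*\int_0^{d_j}(d_j-x)e^{-x}\,dx\ge c\mu^{\eta_j}\frac{d_j^2}{1+d_j}.\tag{15}$$

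Applying this to the rows with $\eta_j\le\theta$ and using (5), we obtain

$$\|\mathbf u_W\|^2\le CE(\mathbf v)/\lambda\qquad\text{if }E(\mathbf v)\le\min(M,\lambda).\tag{16}$$

Let $j(s)$ denote the penalty row with $\mathbf a_{j(s)}=\mathbf e_s$.

**Lemma 6** *No step of either algorithm increases $l$. Suppose a sweep leads from $\mathbf v\in\Omega$ to $\mathbf v^+$. Write $E=E(\mathbf v)$, $\mathbf g=\nabla l(\mathbf v)$ and $\Delta=l(\mathbf v)-l(\mathbf v^+)$. For Algorithm 1,*

$$\begin{aligned}g_s^2+(v_s^+-v_s)^2&\le C\Delta&&(s\in W),\\ g_s^2&\le C(w_{j(s)}^*+E)\Delta&&(s\notin W).\end{aligned}\tag{17}$$

*For Algorithm 2, $(\mathbf g^T\mathbf z_p)^2\le C(\mu^{\beta_p}+E)\Delta$ for every $p$.*

**Proof** Consider one step, from $\tilde{\mathbf v}$ in direction $\mathbf d=\mathbf e_s$ or $\mathbf d=\mathbf d_p$. Put $\phi(x)=l(\tilde{\mathbf v}+x\mathbf d)$. The step length $\delta$ minimizes, respectively,

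$$U(x)=A_s(e^x-1)-B_sx+\mu e^{-\tilde v_s}(e^{-x}-1)\quad\text{or}\quad U(x)=S^-(e^x-1)+S^+(e^{-x}-1).$$

In both cases $x(U'(x)-\phi'(x))\ge0$. In the first case, this holds because $e^{-x}A_s(\tilde{\mathbf v}+x\mathbf e_s)$ is nonincreasing. In the second, it holds because each weight changes by a factor of at most $e^{|x|}$. Hence $\delta\phi'(\delta)\le0$, and the step decreases $l$ by at least $-\min U$.

Set $(P,Q)=(A_s,B_s+\mu e^{-\tilde v_s})$ in the first case and $(P,Q)=(S^-,S^+)$ in the second. Then $\phi'(0)=P-Q$. Since $-x\le e^{-x}-1$, we have $U(x)\le P(e^x-1)+Q(e^{-x}-1)$. Therefore

$$\phi(0)-\phi(\delta)\ge(\sqrt P-\sqrt Q)^2\ge\frac{\phi'(0)^2}{2(P+Q)}.\tag{18}$$

Because $\delta\phi'(\delta)\le0$, the right side of (13) for one step is at most the decrease in that step. So $\sqrt{w_j}$ moves by at most $\sqrt{k\Delta}$ during the sweep. With (14), this gives

$$(w_j(\tilde{\mathbf v})-w_j(\mathbf v))^2\le8k(w_j^*+E)\Delta.$$

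Define $H(\mathbf d)\equiv E+\sum_{j:\mathbf a_j^T\mathbf d\ne0}w_j^*$. Since $\nabla l=-\sum_jw_j\mathbf a_j$,

$$(\phi'(0)-\mathbf g^T\mathbf d)^2\le CH(\mathbf d)\Delta.\tag{19}$$

For Algorithm 2, (14) gives $P+Q\le CH(\mathbf d_p)$, while (8) and (12) give $H(\mathbf d_p)\le C(\mu^{\beta_p}+E)$. The claim follows from (18) and (19).

For Algorithm 1, the games lost by $s$ contribute their row weights to $A_s$, and the games won contribute at most $B_s$. Thus $P+Q\le2B_s+CH(\mathbf e_s)$, and

$$g_s^2\le C(B_s+H(\mathbf e_s))\Delta\le C\Delta.$$

If $s\notin W$, then $B_s=0$ and $j(s)$ is the only row with a positive $s$th entry. The optimality condition at $\mathbf v^*$ then gives $H(\mathbf e_s)=E+2w_{j(s)}^*$, which proves the second line of (17).

If $s\in W$, then $P,Q\ge\gamma B_s$. The equation $U'(\delta)=0$ gives $|\delta|\le|\log(Q/P)|\le C|\phi'(0)|$. Hence $\delta^2\le C\Delta$ by (18). ∎

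The next lemma is the central estimate. It uses the theorem of Hoffman (1952): for each matrix $F$ there is a constant $C_F$ such that, whenever $\{\mathbf q:F\mathbf q\le\mathbf b\}$ is nonempty, its $\ell_1$ distance from any $\mathbf w$ is at most $C_F\|(F\mathbf w-\mathbf b)_+\|_\infty$. The constant does not depend on $\mathbf b$. Telgarsky (2012) used related polyhedral bounds in the dual of boosting.

**Lemma 7** *For $\mathbf v\in\Omega$, with $E=E(\mathbf v)$ and $\mathbf g=\nabla l(\mathbf v)$,*

$$E\le C\Sigma,\qquad\text{where}\quad\Sigma\equiv\sum_{p=1}^k\frac{(\mathbf g^T\mathbf z_p)^2}{\mu^{\beta_p}+E}.$$

**Proof** Write $w_j=w_j(\mathbf v)$. We first show that

$$E\le\frac1\gamma\sum_j\frac{(q_j-w_j)^2}{w_j}\qquad\text{whenever }\mathbf q\ge\mathbf 0\text{ and }\sum_jq_j\mathbf a_j=\mathbf 0.\tag{20}$$

Let $y=\mathbf a_j^T\mathbf v$ and $d=\mathbf a_j^T(\mathbf v^*-\mathbf v)$. By (11), the logarithm of the weight has derivative at most $-\gamma$ between $y$ and $y+d$. For either sign of $d$, it follows that

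$$f_j(y)-f_j(y+d)-q_jd\le\frac{w_j(1-e^{-\gamma d})}\gamma-q_jd\le\frac{q_j\log(q_j/w_j)-q_j+w_j}\gamma\le\frac{(q_j-w_j)^2}{\gamma w_j}.$$

The middle step maximizes over $d$. The terms $q_jd$ sum to zero over $j$, so (20) holds.

Assume $E>0$. We may also assume $\Sigma\le c_0E$ for a small constant $c_0$ chosen below, since otherwise the lemma is immediate.

Call row $j$ *heavy* if $\mu^{\eta_j}\ge KE$, and *light* otherwise. By (12), we can choose the constant $K\ge1$ so that heavy rows have $w_j^*\ge4E$. By (14), they then have $w_j\ge w_j^*/4\ge c\mu^{\eta_j}$. Call $p$ heavy or light according to its basis row. By (8), heavy rows are orthogonal to $\mathbf z_p$ for light $p$.

We first choose $q_j$ on the light rows. Consider the system

$$0\le q_j\le w_j\quad(j\text{ light}),\qquad\sum_{j\text{ light}}q_j\mathbf a_j^T\mathbf z_p=0\quad(p\text{ light}).$$

Zero is a solution. The choice $q_j=w_j$ violates only the equations, by the amounts $|\mathbf g^T\mathbf z_p|\le\sqrt{(K+1)E\Sigma}$. Only finitely many coefficient matrices can occur. Hoffman's theorem therefore supplies a solution with

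$$\sum_{j\text{ light}}\frac{(q_j-w_j)^2}{w_j}\le\sum_{j\text{ light}}|q_j-w_j|\le C\sqrt{E\Sigma}.$$

Next set $q_j=w_j$ on the heavy rows. Then $\sum_jq_j\mathbf a_j=\sum_{p\text{ heavy}}\rho_p\mathbf b_p$, where

$$|\rho_p|\le|\mathbf g^T\mathbf z_p|+C\sqrt{E\Sigma}\le C\sqrt{\mu^{\beta_p}\Sigma}\le C\sqrt{c_0}\,\mu^{\beta_p}.$$

For each heavy $p$, subtract $\rho_p$ from the entry of $\mathbf q$ at its basis row. That entry is at least $c\mu^{\beta_p}$, so it stays nonnegative if $c_0$ is small. Now $\sum_jq_j\mathbf a_j=\mathbf 0$, and the heavy rows contribute at most $C\Sigma$ to (20). Thus $E\le C(\sqrt{E\Sigma}+\Sigma)$, which implies $E\le C\Sigma$. ∎

## Appendix C. Proofs of Theorems 2(a) and 3

For Algorithm 2, Lemmas 6 and 7 give $E\le C\Delta$ in every sweep. This proves Theorem 3.

For Algorithm 1, Lemma 7 gives

$$E\le C\sum_p\ \sum_{s:(\mathbf z_p)_s\ne0}\frac{g_s^2}{\mu^{\beta_p}+E}.$$

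Consider one term. If $s\in W$, then by (5) some row with $\eta_j\le\theta$ is not orthogonal to $\mathbf z_p$. So $\beta_p\le\theta$ by (8), and (17) bounds the term by $C\Delta/(\lambda+E)$. If $s\notin W$, then row $j(s)$ is not orthogonal to $\mathbf z_p$. So $w_{j(s)}^*\le C\mu^{\beta_p}$, and (17) bounds the term by $C\Delta$.

Write $E_t\equiv E(\mathbf v^t)$. Since $\lambda+E_t\le1+M$, we conclude that

$$E_t-E_{t+1}\ge cE_t(E_t+\lambda),$$

where we may take $c\le1$. While the gaps are positive, this yields

$$1+\frac\lambda{E_{t+1}}\ge(1+c\lambda)\left(1+\frac\lambda{E_t}\right).$$

Therefore $1+\lambda/E_t\ge e^{c\lambda t/2}$, which proves (6). For $t\ge C/\lambda$, it follows that $E_t\le2\lambda e^{-c\lambda t}\le\lambda$. Now (16) gives the bound on the abilities. ∎

## Appendix D. Proof of Theorem 2(b)

Let

$$V\equiv\{\mathbf z:\mathbf a_j^T\mathbf z=0\text{ whenever }\eta_j<\theta\}.$$

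Since $\theta>0$, (5) shows that some vector of $V$ is nonzero on $W$. Moving along $V$ changes only rows with $w_j^*\le C\lambda$. Also, (17) and the Cauchy-Schwarz inequality limit the distance traveled in $n$ sweeps:

$$\|\mathbf v_W^{t+n}-\mathbf v_W^t\|^2\le CnE_t.\tag{21}$$

We take $\mu_0$ small enough that $\lambda\le M$ and $L\ge1$.

**The initial phase.** Fix $\mathbf z\in V$ and $s\in W$ with $z_s=1$. Let $c_1$ be a small constant, suppose $1\le t\le c_1/\lambda$, and put $\epsilon=c_1/t\ge\lambda$. Let $\hat{\mathbf v}$ maximize $v_s$ over the compact set $\{E\le\epsilon\}$, and start at $\mathbf v^0=\hat{\mathbf v}+\mathbf z$. By (10) and (14),

$$E_0\le\epsilon+C\sum_{j:\mathbf a_j^T\mathbf z\ne0}w_j(\hat{\mathbf v})\le C\epsilon,$$

with $C$ independent of $c_1$. For small $c_1$, this start lies in $\Omega$, and (21) gives $(v_s^t-v_s^0)^2\le Cc_1<1$. Hence $v_s^t>\hat v_s$, so

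$$E_t>c_1/t.\tag{22}$$

**Separating the slow directions.** Let $V'$ be a complement of $\{\mathbf z\in V:\mathbf z_W=\mathbf 0\}$ in $V$. Define $\Pi\mathbf u$ to be the vector of $V'$ whose restriction to $W$ is the orthogonal projection of $\mathbf u_W$ onto $\{\mathbf z_W:\mathbf z\in V\}$. The linear map $\Pi$ fixes $V'$, and

$$\|\Pi\mathbf u\|\le C\|\mathbf u_W\|,\qquad\|(\mathbf u-\Pi\mathbf u)_W\|^2\le C\sum_{j:\eta_j<\theta}(\mathbf a_j^T\mathbf u)^2.\tag{23}$$

Let $\theta'$ be the largest $\eta_j$ below $\theta$, or zero if there is none. Put $\Lambda\equiv L^2\mu^{-\theta'}$, so that $\lambda\Lambda\to0$ as $\mu\to0$.

Consider a sweep from $\mathbf v=\mathbf v^*+\mathbf u$ with $E\le\lambda$, and write $\mathbf y=\Pi\mathbf u$. We claim that, for a constant $K$,

$$E\le K\lambda\|\mathbf y\|^2+K\Lambda\Delta.\tag{24}$$

By (16), $\|\mathbf y\|^2\le CE/\lambda\le C$. Since $\mathbf y\in V$, Taylor's formula and (10) give $E(\mathbf v^*+\mathbf y)\le C\lambda\|\mathbf y\|^2$. By convexity,

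$$E\le C\lambda\|\mathbf y\|^2+\sum_sg_s(u_s-y_s).$$

On $\Omega$ we have $\mu e^{|v_s|}\le C$, so $\|\mathbf u\|\le CL$. Hence (15) gives $\mu^{\eta_j}(\mathbf a_j^T\mathbf u)^2\le CLE$ for every $j$.

For $s\in W$, (17) and (23) now yield $g_s^2(u_s-y_s)^2\le C\Lambda\Delta E$. For $s\notin W$, we have

$$w_{j(s)}^*u_s^2\le CLE,\qquad w_{j(s)}^*y_s^2\le C\lambda\|\mathbf y\|^2\le CE,\qquad E(u_s-y_s)^2\le CL^2E.$$

The middle bound holds because $y_s\ne0$ forces $\eta_{j(s)}\ge\theta$. So (17) again yields $g_s^2(u_s-y_s)^2\le C\Lambda\Delta E$. Altogether $E\le C\lambda\|\mathbf y\|^2+C\sqrt{\Lambda\Delta E}$, which proves (24).

**The geometric phase.** Start at $\mathbf v^*+\mathbf y^0$, where $\mathbf y^0\in V'$ is nonzero, independent of $\mu$, and small enough that $E_0\le C\lambda\|\mathbf y^0\|^2\le\lambda$. Put $\mathbf y^t=\Pi(\mathbf v^t-\mathbf v^*)$. Using (21) and (23), enlarge $K$ so that

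$$E_0\le K\lambda\|\mathbf y^0\|^2,\qquad\|\mathbf y^{t+i}-\mathbf y^t\|^2\le KiE_t.$$

Call time $t$ *slow* if $E_t\le2K\lambda\|\mathbf y^t\|^2$. Time zero is slow. At any time that is not slow, (24) gives $E_{t+1}\le e^{-1/(2K\Lambda)}E_t$.

Set $n=\lfloor1/(16K^2\lambda)\rfloor$. Since $\lambda\Lambda\to0$, we can reduce $\mu_0$ so that $e^{-n/(2K\Lambda)}\le1/4$. If $t$ is slow and $0\le i\le2n$, then $\|\mathbf y^{t+i}-\mathbf y^t\|^2\le\|\mathbf y^t\|^2/4$, and so

$$\|\mathbf y^{t+i}\|\ge\|\mathbf y^t\|/2.$$

Moreover, one of the times $t+n,\ldots,t+2n$ is slow. Indeed, if none of the first $n$ of them is slow, then

$$E_{t+2n}\le E_t/4\le2K\lambda\|\mathbf y^{t+2n}\|^2.$$

Induction gives $\|\mathbf y^t\|\ge2^{-1-t/n}\|\mathbf y^0\|$ for all $t$. By (23), this proves the assertion about the abilities. By (16), it also gives constants $c_2,C_2$ with

$$E_t\ge c_2\lambda e^{-C_2\lambda t}.\tag{25}$$

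Finally, choose $C\ge1/c_1$ so large that $e^{(C-C_2)c_1}\ge1+1/c_2$. Then (7) follows from (22) when $\lambda t\le c_1$, and from (25) otherwise. Neither start depends on the update orders. ∎

## Appendix E. Proof of Theorem 4

(a) Let $\hat{\mathbf v}$ maximize the unregularized likelihood. Everyone belongs to $W$, since lowering the ability of a winless individual would increase the likelihood. Comparing $l(\mathbf v^*)$ with $l(\hat{\mathbf v})$ gives $\sum_s\cosh v_s^*\le\sum_s\cosh\hat v_s$. Thus $\mathbf v^*$ is bounded, and $\mathbf x^*=\mathbf 0$ by Theorem 1. Game rows have $\eta_j=0$ and penalty rows have $\eta_j=1$, so (5) gives the claim.

(b) As $\mu\to0$, the minimum of (1) tends to the infimum of its unregularized part. Hence the penalty at $\mathbf v^*$ tends to zero. By (12), every penalty row has $\eta_j>0$. Game rows are orthogonal to the all-ones vector, so their span contains no $\mathbf e_s$. Since $W$ is nonempty, $\theta>0$.

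(c) While a game row inside a component is free, take a directed cycle containing it. The rows of the cycle sum to zero, and those that are not free vanish on $X$. So the round has value zero, and $\boldsymbol\pi$ may be taken uniform on the free rows of the cycle. These rounds reduce $X$ to the vectors that are constant on each component.

The components are totally ordered. Write $y_1,\ldots,y_d$ for their values, from strongest to weakest. The $d+1$ free functions

$$1-y_1,\quad y_1-y_2,\quad\ldots,\quad y_{d-1}-y_d,\quad1+y_d$$

sum to 2. When all equal $2/(d+1)$, every other free function is at least that large. The next round therefore has value $2/(d+1)$ and, with $\boldsymbol\pi$ uniform on these rows, fixes all coordinates.

(d) Part (c) gives $\theta=1$. For $\theta=0$, apply (a) to the settings $\{1\}$ against $\{2\}$, $\{2\}$ against $\{3\}$, and $\{1,2\}$ against $\{3\}$, with one win for each side.

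Now let $0<a<b$ be integers. Take individuals $1,\ldots,2b-1$, where each beats the preceding one. Add an individual $0$ who beats $1$ and loses to $2a+1$. The $2b$ functions $1+x_1,\ x_2-x_1,\ldots,\ 1-x_{2b-1}$ sum to 2. The first round has value $1/b$, attained at $x_s=-1+s/b$ for $s\ge1$ with $x_0$ midway between $x_1$ and $x_{2a+1}$. The uniform dual solution on these rows leaves only $x_0$ free. The second round balances $x_0-x_1$ against $x_{2a+1}-x_0$, and has value $a/b$. Since $0\in W$, we get $\theta=a/b$. ∎

## Appendix F. Proof of Theorem 5

**Upper bound.** Define $R_s\equiv\sqrt{A_s}-\sqrt{B_s+\mu e^{-v_s}}$, and consider a sweep from $\mathbf v$ with decrease $\Delta$. The inequalities $\delta\phi'(\delta)\le0$ and (18) hold at every point. By (18), the values $R_s^2$, taken when the respective individuals are updated, sum to at most $\Delta$.

Setting $i$ contributes $n_i$ times a binary Kullback-Leibler divergence to the right side of (13). This is at least the sum of the squared changes of $\sqrt{n_ip_i^+}$ and $\sqrt{n_ip_i^-}$. Over all steps and settings, these squared changes therefore total at most $\Delta$.

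Each $n_ip_i^\pm$ changes at most $r$ times and occurs in at most $r$ of the $A_s$. Also, $v_s$ is unchanged until its own update. By the triangle and Cauchy-Schwarz inequalities, the squared changes of the $R_s$ between the start of the sweep and their updates total at most $r^2\Delta$. Thus

$$\sum_sR_s(\mathbf v)^2\le(r+1)^2\Delta.\tag{26}$$

Let $\psi(x)=2\mu\cosh x$ and $b_s=g_s-\psi'(v_s)$, so that $|b_s|\le N$. Linearizing the convex unregularized part of (1) at $\mathbf v$ gives $E\le\sum_s\Gamma_s$, where

$$\Gamma_s\equiv\psi(v_s)+b_sv_s-\min_x\{\psi(x)+b_sx\}.$$

Write $\psi_s=\psi(v_s)$, and note that $g_s^2\le2(2N+\psi_s)R_s^2$.

If $\psi_s\le4(N+\mu)$, strong convexity gives $\Gamma_s\le g_s^2/(4\mu)\le3\kappa R_s^2$. Otherwise $|g_s|\ge\psi_s-2\mu-N\ge\psi_s/2$, so $R_s^2\ge\psi_s/12$. Using $\psi(x)\ge\mu(2+x^2)$, we then have

$$\Gamma_s\le\psi_s+N|v_s|+\frac{N^2}{4\mu}\le\kappa\psi_s\le12\kappa R_s^2.$$

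With (26), this proves $E\le12\kappa(r+1)^2\Delta$.

**Lower bound.** Take $k=r$ and a single setting with two teams of size $r/2$, each winning $N/2$ times. Then $\mathbf v^*=\mathbf 0$. After reversing the signs of one team's coordinates, the linearization of (2) at $\mathbf 0$ is

$$x_s\leftarrow(1-\sigma)x_s-\alpha\sum_ux_u,\qquad\sigma=\frac{4\mu}{N+4\mu}\le\frac12,\quad\alpha=\frac{1-\sigma}2\ge\frac14.$$

Substitution shows that $(q,q^2,\ldots,q^r)$ is an eigenvector of the Jacobian $J$ of a sweep, with eigenvalue $q^r$, provided that $q\ne0,1$ and

$$q^r=1-\sigma\chi(q),\qquad\chi(q)\equiv\frac{q-1}{q-1+\alpha}.$$

For complex $\zeta$ with $|\zeta|\le8/r$, we have $|e^\zeta-1|\le9/r$ and $|\chi(e^\zeta)|\le45/r<1/4$. So the map

$$\zeta\mapsto\frac{2\pi\mathrm i+\log(1-\sigma\chi(e^\zeta))}r$$

sends this disc into itself. Brouwer's theorem gives a fixed point, which cannot be zero. Then $q=e^\zeta$ meets the conditions above.

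If $|q|\le1$, then $\operatorname{Re}\chi(q)\le|\chi(q)|^2$. Since $\sigma\le4/\kappa$, it follows that

$$|q^r|\ge1-\sigma(45/r)^2\ge1-\frac{8100}{r^2\kappa}.$$

If $|q|>1$, this bound is trivial. Letting $\mathbf v^0\to\mathbf 0$ shows that the supremum in the theorem is at least the squared operator norm of $J^t$ in the norm defined by $\nabla^2l(\mathbf 0)$. That is at least $|q^r|^{2t}$. ∎
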